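# Forgetting in periodic convex environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that fits $T$ convex tasks in a fixed cyclic order may undo, on each task, what it has learned on the others. For jointly realizable tasks, the best known universal bound on this forgetting after $k$ steps is of order $T^2/\sqrt k$. The rate $1/k$ was known for two tasks and for linear tasks. We prove that the worst case over all convex tasks is of order $\min\{1,T^3/k\}$. More generally, we determine up to absolute constants the worst-case loss of the last iterate of the incremental gradient method on realizable $L$-smooth convex losses, for every step size $\eta\le 1/L$. The proof rests on an energy balance between the trajectory and its translate by one period. The same balance shows that any composition of proximal maps with a fixed point moves its $m$-th iterate by $O(1/m)$. It also removes the logarithmic factors from the last-iterate bounds for constant-step incremental methods on non-realizable problems.

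## 1 Introduction

Incremental methods minimize an average of $T$ losses by handling one loss at a time. When the order is fixed and repeated, they describe both multi-epoch training without reshuffling and continual learning on recurring tasks. A learner that fits each task completely, while moving as little as possible, projects its weights onto the solution set of that task. This set is an affine subspace in linear regression [1] and a polyhedron in separable linear classification [2]. The resulting algorithm is the method of cyclic projections, whose weak convergence for convex sets goes back to Bregman [3]. Its *forgetting* is the mean squared distance from the current weights to the $T$ sets. We ask how fast it decays when nothing is assumed about the dimension or the sets, except that they have a common point within unit distance of the initial weights.

For subspaces, Evron et al. [1] proved a lower bound of order $T^2/k$ and a dimension-free upper bound of order $T^2/\sqrt k$. Swartworth et al. [4] improved the latter to $T^3/k$ by studying the numerical range of a product of linear projections (see also [5, 6]). For general convex sets, the known bound is of order $1/k$ when $T=2$, but only $T^2/\sqrt k$ when $T\ge3$ [2, Proposition 4.13]. To our knowledge the correct exponent of $k$ has remained open, even for three sets. The square root is what the general theory of averaged nonexpansive maps provides [7]. Two tasks are easier because the iteration is then a descent method [8], whereas for three or more there is in general no functional that the limit cycles minimize [9].

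Last-iterate bounds for incremental gradient methods were obtained by Liu and Zhou [10] and by Cai and Diakonikolas [11]. They require step sizes of order at most $1/(LT)$, whereas a projection corresponds to the step size $1/L$. With a constant step they also lose logarithmic factors relative to the averaged iterate [12]. Independent random orders are treated in [13, 14] by arguments that use the randomness of the order.

We show that general convex tasks are, up to an absolute constant, no worse than linear ones. Forgetting at most $\varepsilon$ is reached in $O(T^3/\varepsilon)$ steps in place of $O(T^4/\varepsilon^2)$, and this is optimal. Two ingredients of the proof are classical: an energy inequality, and the comparison of a trajectory with its own translate. Together they give Brézis's $1/t$ bound on the speed of a convex gradient flow [15], and translation estimates are also used for non-symmetric evolution inequalities [16]. In on-line learning, a balance between dissipated, internal and environmental energy and a comparison of the weights one period apart appear in [17], the latter under a positivity assumption on the Hessian. The new point here is a choice of internal energy for which the environmental term is *linear in the displacement over one period*. The balance then bounds the accumulated squares of the displacement by its first power, which forces a decay of order $1/k$ without strong convexity.

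Section 2 describes the learning laws and Section 3 proves the energy balance. Section 4 derives the convergence rates, and Section 5 concludes. Auxiliary inequalities and the example showing optimality are in the appendices.

## 2 Cyclic laws of learning

Let $H$ be a real Hilbert space. A *periodic environment* is a sequence $(f_k)_{k\ge0}$ of convex functions $H\to\mathbb R$ with $L$-Lipschitz gradients such that $f_{k+T}=f_k$. A task may occur several times within a period. The weights evolve by

$$
w_{k+1}=w_k-\eta\nabla f_k(w_k),\qquad 0<\eta\le 1/L, \tag{1}
$$

and are evaluated by $F=\frac1T\sum_{i=0}^{T-1}f_i$. Throughout,

$$
a=\eta L\in(0,1],\qquad \Lambda=7+aT .
$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

Proximal steps and projections are special cases of (1). For a proper lower semicontinuous convex function $\phi$, let

$$
\phi^\eta(w)=\min_y\Big\{\phi(y)+\frac1{2\eta}\|y-w\|^2\Big\}
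$$

be its Moreau envelope, and let $\operatorname{prox}_{\eta\phi}(w)$ be the minimizer. The envelope is convex and has a $(1/\eta)$-Lipschitz gradient, the proximal map is nonexpansive, and

$$
\operatorname{prox}_{\eta\phi}(w)=w-\eta\nabla\phi^\eta(w) \tag{2}
$$

(see [18, Chapter 12]). If $\nabla\phi$ exists and is $L$-Lipschitz, then so is $\nabla\phi^\eta=\nabla\phi\circ\operatorname{prox}_{\eta\phi}$. Taking indicator functions of nonempty closed convex sets $C_0,\dots,C_{T-1}$, we see that cyclic projections are the case

$$
f_i=\tfrac12\operatorname{dist}^2(\cdot,C_i),\qquad \eta=L=1 .
$$

We attach the following quantities to a trajectory of (1):

$$
\begin{aligned}
g_k&=\eta\nabla f_k(w_k)=w_k-w_{k+1}, & e_k&=\eta f_k(w_k),\\
u_k&=w_k-w_{k+T}, & d_k&=g_k-g_{k+T},\\
c_k&=\frac1T\sum_{l=0}^{T-1}w_{k+l}-w_{k+T}.
\end{aligned} \tag{3}
$$

Thus $u_k$ is the displacement over one period, and $d_k$ is the change in the response to a task between two visits. The vector $c_k$ compares the center of a cycle with its endpoint. Directly from the definitions,

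$$
u_{k+1}=u_k-d_k,\qquad
c_{k+1}-c_k=g_{k+T}-\frac{u_k}{T},\qquad
c_k=\sum_{l=0}^{T-1}\frac{l+1}{T}\,g_{k+l}. \tag{4}
$$

## 3 Energy balance over one period

Let $V_k=\sum_{j=k}^{k+T-1}e_j$ be the scaled loss incurred during the period that starts at time $k$. For $0\le n<N$, define the *internal*, *dissipated* and *environmental* energies by

$$
U_n=V_n+\langle c_n,u_n\rangle,\qquad
Z_{n,N}=\frac1T\sum_{j=n}^{N-1}\|u_j\|^2,\qquad
E_{n,N}=-\sum_{j=n}^{N-1}\langle c_{j+1},d_j\rangle . \tag{5}
$$

**Theorem 1.** *In every periodic environment, the dynamics (1) satisfies*

$$
\|u_{j+1}\|^2+\frac1a\|d_j\|^2\le\|u_j\|^2\qquad(j\ge0) \tag{6}
$$

*and*

$$
Z_{n,N}+U_N-U_n\le E_{n,N}\qquad(0\le n<N). \tag{7}
$$

**Proof.** By periodicity, $g_j$ and $g_{j+T}$ are gradients of the same function $\eta f_j$, at $w_j$ and $w_{j+T}$. Adding the left inequality of (A1) in Lemma 1 for the two orderings of these points gives $\langle d_j,u_j\rangle\ge\|d_j\|^2/a$. Hence

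$$
\|u_{j+1}\|^2=\|u_j-d_j\|^2\le\|u_j\|^2-\Big(\frac2a-1\Big)\|d_j\|^2 ,
$$

and (6) follows because $a\le1$.

Next, convexity of $\eta f_j$ and the first two identities in (4) give

$$
\begin{aligned}
V_j-V_{j+1}=e_j-e_{j+T}
&\ge\langle g_{j+T},u_j\rangle\\
&=\frac1T\|u_j\|^2+\langle c_{j+1}-c_j,u_j\rangle\\
&=\frac1T\|u_j\|^2+\langle c_{j+1},u_{j+1}\rangle-\langle c_j,u_j\rangle+\langle c_{j+1},d_j\rangle .
\end{aligned}
$$

This says that $\frac1T\|u_j\|^2+U_{j+1}-U_j\le-\langle c_{j+1},d_j\rangle$. Summing over $n\le j<N$ proves (7). $\square$

The environmental energy has no fixed sign, so $U$ need not decrease. However, each of its terms contains a factor $d_j$, and by (6) the sum of all future $\|d_j\|^2$ is controlled by the present displacement.

**Corollary 1.** *For $0\le n<N$,*

$$
|E_{n,N}|\le\frac{T+1}{2}\,\sqrt a\;\|u_n\|\,\Big(\sum_{j=n+1}^{N+T-1}\|g_j\|^2\Big)^{1/2}. \tag{8}
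$$

**Proof.** By (6), $\sum_{j\ge n}\|d_j\|^2\le a\|u_n\|^2$. The coefficients in the last identity of (4) sum to $(T+1)/2$, so Minkowski's inequality gives

$$
\Big(\sum_{j=n}^{N-1}\|c_{j+1}\|^2\Big)^{1/2}\le\frac{T+1}2\Big(\sum_{j=n+1}^{N+T-1}\|g_j\|^2\Big)^{1/2}.
$$

Apply the Cauchy–Schwarz inequality to the definition of $E_{n,N}$. $\square$

## 4 Convergence of the last iterate

All our upper bounds follow from one estimate. It holds for an arbitrary comparison point and does not require the existence of a minimizer or of a limit cycle.

**Theorem 2.** *Consider the dynamics (1) in a periodic environment with $f_i\ge0$ for all $i$. Let $z\in H$ and $k\ge T$, and put*

$$
\rho^2=\|w_0-z\|^2+12\,\eta kF(z).
$$

*Then*

$$
\|w_{k+T}-w_k\|\le\frac{5\Lambda T\rho}{k} \tag{9}
$$

*and*

$$
F(w_k)\le 11\Lambda^3\Big(\frac{\|w_0-z\|^2}{\eta k}+12F(z)\Big). \tag{10}
$$

**Proof.** Write $v_j=\|u_j\|$. By (6), this sequence is nonincreasing.

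*A priori bounds.* By periodicity and nonnegativity,

$$
\sum_{j<k+T}f_j(z)\le(k+2T)F(z)\le3kF(z).
$$

Sum the inequality of Lemma 2, and use $\|g_j\|^2\le2ae_j$ from (A2). We obtain

$$
\|w_j-z\|\le\rho\quad(0\le j\le k+T),\qquad \sum_{j<k+T}\|g_j\|^2\le2a\rho^2 . \tag{11}
$$

In particular, $\|c_n\|\le2\rho$ and $v_n\le2\rho$ for $0\le n\le k$. For the same $n$, summing Lemma 2 over one period gives

$$
0\le V_n\le\|w_n-z\|^2-\|w_{n+T}-z\|^2+4\eta TF(z)\le2\rho v_n+\frac{T\rho^2}{3k}. \tag{12}
$$

*Displacement.* Let $0\le n<N\le k$. From (8), (11), (12) and $v_N\le v_n$ we get

$$
U_n\le4\rho v_n+\frac{T\rho^2}{3k},\qquad -U_N\le2\rho v_n,\qquad E_{n,N}\le\frac{a(T+1)}{\sqrt2}\,\rho v_n .
$$

Moreover, $Z_{n,N}\ge(N-n)v_N^2/T$ and $6+a(T+1)/\sqrt2\le\Lambda$. The balance (7) therefore yields

$$
(N-n)\,v_N^2\le\Lambda T\rho\,v_n+\frac{T^2\rho^2}{3k}. \tag{13}
$$

Let $M=\max_{0\le j\le k}(j+1)v_j$, and let $N$ attain the maximum. We claim that $M\le5\Lambda T\rho$. If $N=0$, then $M\le2\rho$ and the claim holds. Otherwise take $n=\lfloor N/2\rfloor$. Then $n+1\le k$ and

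$$
(n+1)(N-n)=\Big\lfloor\frac{(N+1)^2}{4}\Big\rfloor\ge\frac29(N+1)^2 .
$$

Multiplying (13) by $n+1$ gives

$$
\frac29M^2\le\Lambda T\rho M+\frac13T^2\rho^2 .
$$

If $M>5\Lambda T\rho$, the right side is at most $(\frac15+\frac1{75})M^2<\frac29M^2$, a contradiction. This proves the claim, and hence (9).

*Loss.* By (9) and (12), $V_k\le11\Lambda T\rho^2/k$. For $0\le l<T$,

$$
\|w_{k+l}-w_k\|^2\le l\sum_{j=k}^{k+l-1}\|g_j\|^2\le2al\,V_k .
$$

Applying (A3) to $\eta f_{k+l}$, we find $\eta f_{k+l}(w_k)\le2e_{k+l}+2a^2l\,V_k$. Summing over $l$,

$$
\eta TF(w_k)\le(2+a^2T^2)V_k\le\Lambda^2V_k\le\frac{11\Lambda^3T\rho^2}{k},
$$

which is (10). $\square$

We first apply this estimate to tasks that can all be solved at once.

**Definition 1.** A periodic environment is *realizable within distance $R$* if all the $f_i$ are nonnegative and vanish at a common point $z$ with $\|w_0-z\|\le R$.

**Theorem 3.** *The worst-case forgetting is as follows.*

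*i. Let $T\ge1$ and $0<\eta\le1/L$, and let $k$ be a positive multiple of $T$. The supremum over all Hilbert spaces and all periodic environments realizable within distance $R$ satisfies*

$$
\sup F(w_k)\asymp R^2\min\Big\{L,\ \frac{(1+\eta LT)^3}{\eta k}\Big\}. \tag{14}
$$

*ii. Let $C_0,\dots,C_{T-1}$ be closed convex sets with a common point within distance $R$ of $w_0$. For every $k\ge T$, cyclic projections satisfy*

$$
\max_i\operatorname{dist}^2(w_k,C_i)\le R^2\min\Big\{1,\ \frac{10(T+7)T^2}{k}\Big\}. \tag{15}
$$

*Conversely, for every $T\ge2$ and every positive multiple $k$ of $T$, there are such sets with*

$$
\frac1T\sum_i\operatorname{dist}^2(w_k,C_i)\gtrsim R^2\min\{1,T^3/k\}.
$$

**Proof.** Let $z$ be the common solution. Lemma 2 gives $\|w_j-z\|\le R$ for all $j$. Since $\nabla f_i(z)=0$, inequality (A1) gives $F(w_k)\le LR^2/2$. Together with (10), this is the upper bound in (14).

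For projections we have $\operatorname{dist}(w_k,C_i)\le\|w_k-z\|\le R$, as well as the projection inequality $\|g_j\|^2\le\|w_j-z\|^2-\|w_{j+1}-z\|^2$. Each $C_i$ contains one of the points $w_{k+1},\dots,w_{k+T}$. Hence

$$
\operatorname{dist}^2(w_k,C_i)\le T\sum_{j=k}^{k+T-1}\|g_j\|^2
\le T\big(\|w_k-z\|^2-\|w_{k+T}-z\|^2\big)\le2TR\,\|u_k\| . \tag{16}
$$

Now (9), with $\Lambda=T+7$ and $\rho\le R$, proves (15).

For the lower bounds we scale to $R=1$ and write $k=mT$. Suppose first that $aT\ge13000$. Lemma 5 provides losses $\frac L2\operatorname{dist}^2(\cdot,C_i)$ for which

$$
F(w_k)\gtrsim L\min\Big\{1,\frac{(aT)^2}{m}\Big\}=\min\Big\{L,\frac{(aT)^3}{\eta k}\Big\}.
$$

This gives the lower bound in i and, when $\eta=L=1$, the one in ii.

Suppose now that $aT<13000$. For i, take $H=\mathbb R$, $w_0=1$ and $f_i(w)=\mu w^2/2$ for all $i$, where $\mu=\min\{L,1/(2\eta k)\}$. Then $w_k=(1-\eta\mu)^k\ge1/2$, so $F(w_k)\ge\mu/8$.

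For ii, the remaining case is $2\le T<13000$. Let $C_0,C_1$ be lines through the origin of $\mathbb R^2$ at an angle $\alpha$ with $\sin^2\alpha=1/(4m)$, and let the other sets be the whole plane. Start from a unit vector $w_0\in C_1$. Then $w_k=(1-\frac1{4m})^mw_0$ has norm at least $3/4$, so $\operatorname{dist}^2(w_k,C_0)\ge1/(8m)$. This suffices because $T$ is bounded. $\square$

When the tasks conflict, the weights keep moving within each period. One can still ask how quickly they come to repeat themselves from one period to the next. If there is a periodic orbit, the theory of averaged maps gives a displacement of order $m^{-1/2}$ after $m$ periods [7]. For projections, the displacement tends to zero even without a periodic orbit, by a theorem of Bauschke [19], and Kohlenbach [20] obtained a polynomial rate. We obtain the optimal exponent in both situations.

**Theorem 4.** *Let $\phi_0,\dots,\phi_{T-1}$ be proper lower semicontinuous convex functions, let $Q=\operatorname{prox}_{\phi_{T-1}}\circ\dots\circ\operatorname{prox}_{\phi_0}$, and let $m\ge1$.*

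*i. If $Qz_0=z_0$, then*

$$
\|Q^{m+1}w_0-Q^mw_0\|\le\frac{5(T+7)}{m}\,\|w_0-z_0\| .
$$

*ii. If the $\phi_i$ are the indicator functions of sets $C_i$, then, whether or not $Q$ has a fixed point,*

$$
\|Q^{m+1}w_0-Q^mw_0\|\le\frac{13(T+7)}{\sqrt m}\Big(\sum_i\operatorname{dist}^2(w_0,C_i)\Big)^{1/2}.
$$

**Proof.** Let $f_i$ be the Moreau envelope of $\phi_i$ with parameter $1$. By (2), we have $Q^mw_0=w_{mT}$ for the dynamics (1) with $\eta=L=1$.

For i, let $(z_k)$ be the trajectory that starts from $z_0$. It is $T$-periodic. The functions

$$
\tilde f_k(x)=f_k(z_k+x)-f_k(z_k)-\langle\nabla f_k(z_k),x\rangle
$$

form a periodic environment, are nonnegative, and vanish at $0$. The differences $w_k-z_k$ follow (1) in this environment. Apply (9) with comparison point $0$ and $k=mT$.

For ii, apply (9) to the original environment with $z=w_0$ and $k=mT$. Then $\rho^2=6m\sum_i\operatorname{dist}^2(w_0,C_i)$, and $5\sqrt6<13$. $\square$

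By (16) and the lower bound in Theorem 3, the order $T/m$ in i cannot be improved when $T\ge2$ and $m\ge T^2$. For the two lines used above, the displacement is at least $3/(16m)$ and the sum in ii equals $1/(4m)$. Thus the exponent $1/2$ cannot be improved in a bound of the form ii.

Finally, we bound the excess loss without realizability. We also cover the incremental proximal method $w_{k+1}=\operatorname{prox}_{\eta f_k}(w_k)$, which models regularized continual learning [11]. The shift by partial sums of gradients in the proof is adapted from Mishchenko, Khaled and Richtárik [12].

**Theorem 5.** *Consider a periodic environment in which $F$ has a minimizer $w^*$, and put*

$$
R=\|w_0-w^*\|,\qquad s_k=\sum_{j<k}\nabla f_j(w^*),\qquad \Delta^2=\frac1T\sum_{k=0}^{T-1}\|s_k\|^2 .
$$

*For $0<\eta\le1/L$ and every $m\ge1$, both the dynamics (1) and the incremental proximal method satisfy*

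$$
F(w_{mT})-F(w^*)\le44\Lambda^3\Big(\frac{R^2}{\eta mT}+7L\eta^2\Delta^2\Big). \tag{17}
$$

**Proof.** Since $\nabla F(w^*)=0$, the sequence $(s_k)$ is $T$-periodic and $s_0=s_{mT}=0$. Put

$$
B_k(w)=f_k(w)-f_k(w^*)-\langle\nabla f_k(w^*),w-w^*\rangle\ge0,\qquad \tilde w_k=w_k+\eta s_k .
$$

The mean of the $B_k$ over a period is $F-F(w^*)$.

For the dynamics (1), let $\ell_k=B_k(\cdot-\eta s_k)$ and $\tilde f_k=\ell_k$. Then

$$
\tilde w_{k+1}=\tilde w_k-\eta\nabla B_k(w_k)=\tilde w_k-\eta\nabla\tilde f_k(\tilde w_k).
$$

For the proximal method, let $\ell_k=B_k(\cdot-\eta s_{k+1})$, and let $\tilde f_k$ be the Moreau envelope of $\ell_k$ with parameter $\eta$. From $w_{k+1}=w_k-\eta\nabla f_k(w_{k+1})$ we get $\tilde w_{k+1}=\tilde w_k-\eta\nabla\ell_k(\tilde w_{k+1})$. By (2), this again means $\tilde w_{k+1}=\tilde w_k-\eta\nabla\tilde f_k(\tilde w_k)$. Moreover, (A3) and $L\le1/\eta$ give $\ell_k\le2\tilde f_k$.

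In both cases, then, $(\tilde w_k)$ follows (1) in a nonnegative periodic environment with $\ell_k/2\le\tilde f_k\le\ell_k$. Let $\tilde F$ be the mean loss of this environment. By (A1) and (A3), respectively,

$$
\tilde F(w^*)\le\tfrac12L\eta^2\Delta^2,\qquad
F(w)-F(w^*)\le4\tilde F(w)+L\eta^2\Delta^2\quad(w\in H).
$$

Apply (10) to $\tilde F$ with $z=w^*$ and $k=mT$. Since $\tilde w_0=w_0$ and $\tilde w_{mT}=w_{mT}$, we obtain (17). $\square$

Let $\sigma^2=\frac1T\sum_i\|\nabla f_i(w^*)\|^2$. For any order, the Cauchy–Schwarz inequality gives $\Delta^2\le\bar\Delta^2:=T^2\sigma^2$. With the step size

$$
\eta=\min\Big\{\frac1{LT},\ \Big(\frac{R^2}{L\bar\Delta^2mT}\Big)^{1/3}\Big\}
$$

we have $\Lambda\le8$, and (17) becomes

$$
F(w_{mT})-F(w^*)\lesssim\frac{LR^2}{m}+\Big(\frac{L\sigma^2R^4}{m^2}\Big)^{1/3}.
$$

If $T\ge2$ and the order is drawn once, uniformly at random, then $\mathbb E\|s_k\|^2=k(T-k)\sigma^2/(T-1)\le T\sigma^2$ for $0\le k<T$. Taking $\bar\Delta^2=T\sigma^2$ then divides the second term by $T^{1/3}$ in expectation. These are the rates known for the averaged iterate [12], now for the last iterate and without the logarithms in the constant-step bounds of [10, 11].

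## 5 Conclusions

Cyclic learning of jointly realizable convex tasks has worst-case forgetting of order $\min\{1,T^3/k\}$, and (14) gives the corresponding order for every step size up to $1/L$. The upper bounds use only convexity, smoothness and periodicity, through an energy balance whose environmental term is controlled by the displacement over one period. We have not optimized the absolute constants. For conflicting tasks, we do not know whether the factor $\Lambda^3$ is also necessary in front of $F(z)$ in (10).

## Appendix A. Inequalities for smooth convex losses

The first lemma collects standard facts.

**Lemma 1.** *Let $h$ be convex with a $\beta$-Lipschitz gradient. Then, for all $x,y$,*

$$
\frac1{2\beta}\|\nabla h(x)-\nabla h(y)\|^2\le h(x)-h(y)-\langle\nabla h(y),x-y\rangle\le\frac\beta2\|x-y\|^2 . \tag{A1}
$$

*If $h\ge0$, then also*

$$
\|\nabla h(y)\|^2\le2\beta h(y), \tag{A2}
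$$

$$
h(x)\le2h(y)+\beta\|x-y\|^2 . \tag{A3}
$$

**Proof.** The right inequality of (A1) follows by integrating the gradient along the segment from $y$ to $x$. For $h\ge0$, evaluating it at $x=y-\nabla h(y)/\beta$ gives (A2). Combining it with (A2) and

$$
\langle\nabla h(y),x-y\rangle\le\frac1{2\beta}\|\nabla h(y)\|^2+\frac\beta2\|x-y\|^2
$$

gives (A3). The left inequality of (A1) is (A2) applied to the nonnegative function $x\mapsto h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. $\square$

**Lemma 2.** *If $f_j\ge0$, then the dynamics (1) satisfies, for every $z\in H$,*

$$
\|w_{j+1}-z\|^2+e_j\le\|w_j-z\|^2+4\eta f_j(z).
$$

**Proof.** Put $h=\eta f_j$ and $b=\nabla h(z)$. The gradient of $h$ is $1$-Lipschitz, so (A1) gives

$$
\langle g_j,w_j-z\rangle\ge e_j-h(z)+\tfrac12\|g_j-b\|^2 .
$$

Therefore

$$
\|w_{j+1}-z\|^2-\|w_j-z\|^2\le-2e_j+2h(z)+\|g_j\|^2-\|g_j-b\|^2 .
$$

By Young's inequality and (A2),

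$$
\|g_j\|^2-\|g_j-b\|^2=2\langle g_j,b\rangle-\|b\|^2\le\tfrac12\|g_j\|^2+\|b\|^2\le e_j+2h(z).
$$

Substituting this bound proves the lemma. $\square$

## Appendix B. A matching example

The example rotates many components of the weights at different speeds, with little loss of norm. The components fall out of phase and realign after exactly $m$ periods, along a direction to which a constant fraction of the tasks is sensitive. Rotating a vector by a closed loop of projections is a known device. It underlies the description of the numerical range in [4].

Fix $0<a\le1$. A *step* is a map $I-a\nu\nu^*$, where $\nu$ is a unit vector of $\mathbb R^2$ or $\mathbb C^2$.

**Lemma 3.** *Let $\psi,\psi^\perp$ be orthonormal in $\mathbb R^2$ or $\mathbb C^2$. For $\epsilon\in[0,\pi/4]$, put $\nu=\sin\epsilon\,\psi-\cos\epsilon\,\psi^\perp$. Then*

$$
(I-a\nu\nu^*)\psi=r\,(\cos\delta\,\psi+\sin\delta\,\psi^\perp),
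$$

*where $r>0$ and $\delta\in[0,\epsilon]$ depend only on $a$ and $\epsilon$, and $r^2=1-a(2-a)\sin^2\epsilon$. Every $\delta\in[0,a/4]$ is attained for some $\epsilon$, and then $r\ge1-4\delta^2/a$.*

**Proof.** The image of $\psi$ is $(1-a\sin^2\epsilon)\psi+a\sin\epsilon\cos\epsilon\,\psi^\perp$. This gives the formula for $r^2$, the bound $r\ge1-a\sin^2\epsilon$, and

$$
\frac{a\sin\epsilon}{\sqrt2}\le\tan\delta=\frac{a\sin\epsilon\cos\epsilon}{1-a\sin^2\epsilon}\le\tan\epsilon .
$$

At $\epsilon=\pi/4$ we have $\tan\delta\ge a/2\ge\tan(a/4)$. By continuity, every $\delta\in[0,a/4]$ is attained. For such $\delta$ we have $\tan\delta\le\sqrt2\,\delta$, so $a\sin^2\epsilon\le4\delta^2/a$. $\square$

A *round trip* consists of $n$ steps with the same $\epsilon$ that turn $\psi$ to the angles $\delta,2\delta,\dots,n\delta$ in the real span of $\psi,\psi^\perp$, followed by $n$ steps that turn it back. It multiplies $\psi$ by $r^{2n}$. This factor equals $1$ at $\epsilon=0$ and is at most $(1-a/2)^n$ at $\epsilon=\pi/4$. Hence every factor in $[1/2,1]$ can be obtained when $an\ge2$.

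**Lemma 4.** *Let $n$ be an integer with $an\ge1300$, let $\omega\in[0,2\pi]$, and let $1/2\le q\le1-100\,\omega/(an)$. There are a unit vector $\psi_0\in\mathbb C^2$ and $3n$ steps whose product maps $\psi_0$ to $qe^{\mathrm i\omega}\psi_0$.*

**Proof.** Let $\varphi=2\pi/n$. By continuity of the argument, there are $p\in[0,1]$ and $\delta\in[0,\pi/2)$ with

$$
1-p+pe^{\mathrm i\varphi}=e^{\mathrm i\omega/n}\cos\delta .
$$

Comparing imaginary parts gives $4p/n\le p\sin\varphi\le\omega/n$, so $p\le\omega/4$. Comparing moduli gives $\sin^2\delta=2p(1-p)(1-\cos\varphi)\le p\varphi^2$. Since $\delta\le\frac\pi2\sin\delta$, it follows that $\delta^2\le25\,\omega/n^2$. In particular, $\delta\le13/n\le a/4$.

Put $\psi_j=(\sqrt{1-p},\sqrt p\,e^{-\mathrm ij\varphi})$, so that $\psi_n=\psi_0$. The Hermitian product of $e^{\mathrm i\omega/n}\psi_j$ with $\psi_{j-1}$ equals $\cos\delta$. By Lemma 3, one step therefore maps $\psi_{j-1}$ to $re^{\mathrm i\omega/n}\psi_j$. Steps are complex linear, so $n$ of them map $\psi_0$ to $r^ne^{\mathrm i\omega}\psi_0$, where

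$$
1\ge r^n\ge1-\frac{4n\delta^2}{a}\ge1-\frac{100\,\omega}{an}\ge q .
$$

A round trip with factor $q/r^n\in[1/2,1]$ completes the construction. $\square$

**Lemma 5.** *Let $aT\ge13000$ and $m\ge1$. There are linear subspaces $C_0,\dots,C_{T-1}$ of a finite-dimensional real Hilbert space and a unit vector $w_0$ such that the dynamics (1), with $f_i=\frac L2\operatorname{dist}^2(\cdot,C_i)$, satisfies*

$$
F(w_{mT})\gtrsim L\min\{1,(aT)^2/m\}.
$$

**Proof.** Let $n=\lfloor T/5\rfloor$. Then $n\ge T/10$ and $an\ge1300$. Set

$$
K=\min\Big\{m,\Big\lfloor\frac{an}{1300}\Big\rfloor\Big\},\qquad
q=1-\frac1{2m},\qquad
\vartheta^2=\min\Big\{\frac14,\frac{anK}{128\,m}\Big\}.
$$

If $K=m$, then $\vartheta^2=1/4$. Otherwise $K\ge an/2600$. In both cases $\vartheta^2\gtrsim\min\{1,(aT)^2/m\}$.

Take $H=(\mathbb C^2)^K\oplus\mathbb R\zeta$, regarded as a real Hilbert space, where $\zeta$ is a unit vector. If $\Pi$ is an orthogonal projection of $H$, then $I-a\Pi$ is the update (1) for the loss $\frac L2\operatorname{dist}^2(\cdot,\ker\Pi)$. Thus one task can perform a step in each of the $K$ complex blocks simultaneously. One task can also perform a step in any real plane, fixing its orthogonal complement.

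*The first $3n$ tasks.* In block $l\in\{0,\dots,K-1\}$, apply Lemma 4 with $\omega_l=2\pi l/m$. This is allowed because

$$
\frac{100\,\omega_l}{an}\le\frac{200\pi}{1300\,m}\le\frac1{2m}.
$$

Let $S$ be the complex span of the resulting $K$ vectors $\psi_0$, and use them as a basis to identify $S$ with $\mathbb C^K$. Together, these tasks act on $S$ as

$$
D=q\operatorname{diag}\big(e^{\mathrm i\omega_0},\dots,e^{\mathrm i\omega_{K-1}}\big).
$$

*The next $2n$ tasks.* Let $\chi=(1,\dots,1)/\sqrt K\in S$. Perform a round trip in the real plane spanned by $\chi$ and $\zeta$, starting from $\chi$, with $\delta=\vartheta/n\le a/4$. On $S$ it acts as $y\mapsto y-\gamma\langle\chi,y\rangle\chi$, where $\gamma=1-r^{2n}\in[0,1]$. By Lemma 3,

$$
\gamma\le\frac{8\vartheta^2}{an}\le\frac{K}{16\,m}.
$$

For each of the remaining $T-5n$ tasks, take $C_i=H$.

*The trajectory.* Start at $w_0=\chi$ and write $y_t=w_{tT}\in S$. Then

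$$
y_t=Dy_{t-1}-\gamma b_t\chi,\qquad b_t=\langle\chi,Dy_{t-1}\rangle .
$$

We have $\|y_t\|^2=\|Dy_{t-1}\|^2-\gamma(2-\gamma)b_t^2\le\|y_{t-1}\|^2-\gamma b_t^2$, and so $\gamma\sum_tb_t^2\le1$. Since $K\le m$, orthogonality of the characters modulo $m$ gives

$$
\sum_{t=0}^{m-1}\langle\chi,D^t\chi\rangle^2\le\sum_{t=0}^{m-1}\Big|\frac1K\sum_{l=0}^{K-1}e^{2\pi\mathrm ilt/m}\Big|^2=\frac mK .
$$

Also $D^m=q^mI$ and $q^m\ge1/2$. Unrolling the recursion and applying the Cauchy–Schwarz inequality,

$$
\langle\chi,y_m\rangle=q^m-\gamma\sum_{t=1}^mb_t\langle\chi,D^{m-t}\chi\rangle\ge\frac12-\sqrt{\frac{\gamma m}{K}}\ge\frac14 .
$$

*The loss.* Let $\nu_j$ be the unit vector of the $j$-th outward step of the last round trip, for $1\le j\le n$. Its task has loss $\frac L2\langle\nu_j,\cdot\rangle^2$. By the formula for $\nu$ in Lemma 3, and because $y_m\perp\zeta$,

$$
\langle\nu_j,y_m\rangle=\sin\big((j-1)\delta+\epsilon\big)\,\langle\chi,y_m\rangle .
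$$

Since $\delta\le\epsilon\le\pi/4$ and $n\delta=\vartheta\le1/2$, this angle lies in $[j\delta,\pi/2]$. For each of the at least $n/2$ indices $j\ge n/2$, its sine is therefore at least $\vartheta/\pi$. Consequently,

$$
F(w_{mT})\ge\frac1T\cdot\frac n2\cdot\frac L2\cdot\frac{\vartheta^2}{16\pi^2}\gtrsim L\min\Big\{1,\frac{(aT)^2}{m}\Big\}. \qquad\square
$$
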